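# Joint subspace selection for multiple classification and regression problems with arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $K$ prediction problems in dimension $p$ whose coefficient vectors lie in an unknown subspace of dimension $r$. We show that fast rates can be attained in polynomial time for arbitrary, problem-specific designs, provided that the coefficient vectors are drawn independently of them.

For linear regression, and for logistic classification with bounded log-odds, one pass through the problems gives expected total in-sample squared error $O(R(K+L))$. Here $L$ is $p$ times a logarithm of the size and scale of the data, and $R$ bounds the squared length of a whitened coefficient vector. For spherical coefficients $R=r$. Any coefficient distribution of finite variance is covered, at an extra logarithmic factor divided by $\epsilon$, if an expected fraction $\epsilon$ of the problems is not counted. In the Gaussian linear model with known noise variance, the error exceeds the Bayes risk by $O(r\sqrt{KL}+rL)$, and the total is optimal up to the logarithm.

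We derive consequences for matrix completion under arbitrary sampling distributions and for subspace selection by random projections. We also give a mistake bound for problems that have a margin in a shared representation.

**Keywords** Subspace selection · Multitask learning · Random effects · Matrix completion · Random projections · Online learning

## 1 Introduction

Related prediction problems, or *tasks*, often depend on the same few linear combinations of their covariates. Obozinski et al. (2010) call the search for these combinations *joint subspace selection*. With $K$ tasks, $p$ covariates and a subspace of dimension $r$, there are about $r(K+p)$ parameters. One therefore hopes for a total squared error of order $r(K+p)$ times the noise variance. Once $K$ exceeds $p$, each task would then be learned about as well as if the subspace were known.

The obstacle is computation. When all tasks share one design matrix, reduced-rank regression attains this rate with no condition on the design (Bunea et al. 2011). Usually, however, each task has its own. Writers form letters differently, clinics see different patients, and customers rate different products. Rank-constrained least squares then contains low-rank approximation with missing entries, which is NP-hard (Gillis and Glineur 2011).

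The standard remedy is trace-norm regularization (Argyriou et al. 2008), which Obozinski et al. approximate by selecting among random projections. Guarantees for this and other efficient methods are of two kinds.

Those of the first kind give fast rates and restrict the designs. They assume restricted isometry (Rohde and Tsybakov 2011), isotropic covariates (Tripuraneni et al. 2021; Boursier et al. 2022), or at least $p$ observations per task and a good starting point (Zhang et al. 2024). Those of the second kind allow general designs but give slow rates, which grow polynomially with the size of the coefficients (Pontil and Maurer 2013; Denevi et al. 2018). Du et al. (2021) obtain fast rates with unequal covariances, but for the global minimizer of a nonconvex problem.

In this paper we show that the conditions on the designs can be dropped. The designs may be ill-conditioned, rank-deficient and unrelated to one another, and they may be chosen by an adversary who knows the subspace. We ask instead that the coefficient vector of a task retain some randomness once its design is fixed, as in a random effects model. To our knowledge, this is the first polynomial-time guarantee within a logarithm of $r(K+p)$ for arbitrary task-specific designs.

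Two earlier works are close in spirit. Balasubramanian et al. (2013) use a random effects model for joint covariate selection, and prove asymptotic optimality for a shared incoherent design. Chandrasekaran et al. (2025) replace design conditions by a random support in single-task sparse regression.

Our method starts from a suggestion in the discussion of Obozinski et al., which is to visit the tasks in turn and remember only how relevant each covariate has been. We keep a quadratic penalty on all directions. After each task the penalty is raised wherever the fit spent degrees of freedom, and it is lowered by a single rank-one term. Its determinant then controls the variance of the fits, and its value on the true coefficients controls their bias.

These two potentials have a long history. Determinants appear in the analysis of the second-order perceptron (Cesa-Bianchi et al. 2005), and their combination with a trace in the analysis of quasi-Newton methods (Byrd and Nocedal 1989) and metric learning (Davis et al. 2007). Our rank-one term is normalized as in Tyler (1987). Our contribution is the update itself, and the proof that it controls both potentials on every sequence of designs.

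Section 2 gives the model and Sect. 3 the algorithm. Section 4 states the error bounds. Section 5 extracts an explicit subspace by random projections, and Sect. 6 treats separable classification. Section 7 discusses limitations. Most proofs are in the appendices.

## 2 Joint model

Task $k$ has a design $X^k\in\mathbb R^{N_k\times p}$, coefficients $w^k\in\mathbb R^p$ and responses

$$y^k=\psi(X^kw^k)+\xi^k. \tag{1}$$

The known continuous function $\psi$ acts coordinatewise. For some $0<c\le1$ it satisfies

$$(\psi(t)-\psi(t'))(t-t')\ge c\,(t-t')^2 .$$

Linear regression has $\psi(t)=t$ and $c=1$. For logistic classification with log-odds in $[-t_0,t_0]$, let $\psi$ be the logistic function on that interval, extended linearly with slope $c=\psi'(t_0)$.

Let $\mathcal F_k$ be generated by the first $k-1$ tasks and by $X^k$. The design $X^k$ may depend on the earlier tasks in any way.

**Assumption 1** There are a fixed unknown matrix $C\succeq0$ and known numbers $R\ge1$ and $a>0$ with $\operatorname{tr}C\le a$. Given $\mathcal F_k$, task $k$ is *regular* with probability at least $1/2$. Write $\mathbb E_*$ for expectation given $\mathcal F_k$ and regularity. A regular task satisfies (1) and the following conditions.

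- (a) $w^kw^{k\top}\preceq R\,C$.
- (b) $\mathbb E_*[w^kw^{k\top}]\succeq C-\delta I$ for some $\delta\ge0$ with $\delta\|X^k\|_F^2\le1$.
- (c) Given also $w^k$, the noise $\xi^k$ has mean zero and covariance at most $I$.

The responses of the other tasks are arbitrary, and the learner is not told which tasks are regular.

In the following examples $U$ is any $p\times r$ matrix, $g$ is drawn afresh for each task, and $\delta=0$.

- If $w^k=Ug$ with $g$ uniform on $\{\pm1\}^r$ or on the sphere of radius $\sqrt r$, then all tasks are regular, with $C=UU^\top$ and $R=r$.
- If $g$ is standard Gaussian and $\epsilon\le1/2$, call a task regular when $\|g\|^2\le T=2(r+2)+3\log(1/\epsilon)$. This has probability at least $1-\epsilon$, and one may take $C=UU^\top/2$ and $R=2T$.
- If $w^k=U(h+\rho g)$ with $g$ uniform on $\{\pm1\}^r$, then $h$ may be any function of the design with $\|h\|^2\le r$. One takes $C=\rho^2UU^\top$ and $R=r(1+1/\rho)^2$.

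The designs enter our bounds only through

$$\Lambda=\log\det\Big(I+a\sum_{k=1}^K X^{k\top}X^k\Big)\le p\log\Big(1+\frac ap\sum_{k=1}^K\|X^k\|_F^2\Big).$$

Throughout, $L\ge1$ is an upper bound on $\mathbb E\Lambda$.

## 3 A sequential algorithm for joint subspace selection

The algorithm keeps a penalty matrix $P_k$. Its inverse $\Sigma_k$ records the relevance of each direction.

**Algorithm 1** Sequential subspace selection

> Given $0<\eta\le1$ and $\lambda\ge0$, set $P_1=I/a$. For $k=1,\dots,K$, with $X=X^k$ and $y=y^k$:
>
> 1. Find $\hat w^k$ such that $P_k\hat w^k=X^\top(y-\psi(X\hat w^k))$.
> 2. Set $u_k=P_k\hat w^k$, $s_k=u_k^\top\Sigma_ku_k$, $M_k=I+X\Sigma_kX^\top$ and $Q_k=X^\top M_k^{-1}X$.
> 3. Update
> $$P_{k+1}=P_k+\eta\,Q_k-\frac{u_ku_k^\top}{\lambda+2s_k}, \tag{2}$$
> omitting the last term if $u_k=0$.

Step 1 minimizes the strongly convex function $\sum_i[\Psi(x_i^\top v)-y_ix_i^\top v]+\frac12v^\top P_kv$, where $\Psi'=\psi$. It is a ridge or penalized logistic fit, which we treat as exact. The other steps take $O(N_kp^2+N_k^3)$ arithmetic operations by the Woodbury identity.

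Let $D_k=I-M_k^{-1}$ be the hat matrix of ridge regression with penalty $P_k$. Its trace $d_k$ counts the degrees of freedom spent on task $k$. The first lemma bounds their sum, whatever the responses are.

**Lemma 1** *Every $P_k$ is positive definite, and*

$$\log\frac{\det P_{k+1}}{\det P_k}\ge\log\det(I+\eta D_k)-\log\Big(1+\frac{s_k}{\lambda+s_k}\Big),\qquad \log\frac{\det P_{K+1}}{\det P_1}\le\Lambda, \tag{3}$$

*with the convention $0/0=0$. Consequently*

$$\sum_{k=1}^Kd_k\le(1+1/\eta)(K\log2+\Lambda). \tag{4}$$

*Proof* Put $\tilde P=P_k+\eta Q_k$. The matrices $\Sigma_k^{1/2}Q_k\Sigma_k^{1/2}$ and $D_k$ have the same nonzero eigenvalues, so $\det\tilde P=\det P_k\det(I+\eta D_k)$. Since $u_k^\top\tilde P^{-1}u_k\le s_k$, subtracting the rank-one term preserves positive definiteness and multiplies the determinant by at least $(\lambda+s_k)/(\lambda+2s_k)$. This proves the first inequality in (3).

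The second follows from $P_{K+1}\preceq P_1+\sum_kX^{k\top}X^k$. Finally, $0\preceq D_k\preceq I$ gives $\log\det(I+\eta D_k)\ge d_k\log(1+\eta)\ge d_k\eta/(1+\eta)$. Summing over $k$ yields (4). □

Thus each task spends about $1/\eta$ degrees of freedom on average. It remains to show that these are spent in the right directions, for which we follow $\operatorname{tr}(P_kC)$. The term $\eta Q_k$ raises this quantity by about $\eta$ times the bias of the task. When the bias dominates the noise, the rank-one term lowers it by about $1/R$ times the bias. If $\eta$ is a small multiple of $1/R$, the decrease is the larger of the two. Since $\operatorname{tr}(P_kC)$ starts at or below one and stays nonnegative, little bias can accumulate.

## 4 Prediction error

**Theorem 1** *Under Assumption 1, Algorithm 1 with $\lambda=0$ and $\eta=c^2/(16R)$ satisfies*

$$\sum_{k=1}^K\mathbb E\Big[\|X^k(\hat w^k-w^k)\|^2\,\mathbf 1\{k\text{ regular}\}\Big]\le 85\,c^{-4}R\,(K+L).$$

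The proof is in Appendix A. No smallest eigenvalue or incoherence parameter of the designs or of $C$ appears, and there is no minimum number of observations per task. The signal-to-noise ratio enters only through the logarithm in $L$. We write

$$\bar R=85\,c^{-4}R\,(1+L/K)$$

for the resulting bound per task.

### 4.1 Arbitrary coefficient distributions

Because Theorem 1 tolerates irregular tasks, the shape of the coefficient distribution can be left free as well.

**Corollary 1** *Let $B\ge2$ and $0<\epsilon\le1/2$. Suppose that each $w^k$ is drawn independently of $\mathcal F_k$ from one distribution on a subspace of dimension $r\ge1$. Suppose also that $\mathbb E\|w^k\|^2\le B$, that $\|X^k\|_F^2\le B$, and that (1) and (c) hold for all tasks. Then Assumption 1 holds with*

$$a=B+r,\qquad R=\frac r\epsilon\log(1+B^2),$$

*and each task is regular with probability at least $1-\epsilon$.*

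### 4.2 The oracle constant

Suppose that the model is linear, the coefficients have second moment $C$, and the noise has covariance $I$. The best linear predictor, which requires knowledge of $C$, has risk

$$r_k=\operatorname{tr}\big(I-(I+X^kCX^{k\top})^{-1}\big)\le\operatorname{rank}C .$$

In the Gaussian model this is the Bayes risk. With smaller steps, Algorithm 1 competes with it with leading constant one. The next result does not use Assumption 1, and $C$ need not have low rank.

**Theorem 2** *Let $\psi(t)=t$ and $\operatorname{tr}C\le a$. Suppose that, given $\mathcal F_k$:*

- *$w^k$ has second moment $C$;*
- *$\xi^k$ has covariance $I$, and has mean zero given $w^k$;*
- *$\mathbb E(v^\top y^k)^4\le\nu\,(\mathbb E(v^\top y^k)^2)^2$ for all $v$, where $\nu\ge1$.*

*Let $r\ge1$ bound every $r_k$. If $\eta\le1/(30000\,\nu^2r)$ and $\lambda=1/\eta$, then*

$$\sum_{k=1}^K\mathbb E\|X^k(\hat w^k-w^k)\|^2\le\sum_{k=1}^K\mathbb E\,r_k+42\nu\Big(\frac{1+L}\eta+45\nu^2r^2\eta K\Big).$$

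*For fixed $\nu$, the best admissible $\eta$ makes the last term $O(r\sqrt{KL}+rL)$.*

The proof is in Appendix B. The Gaussian model has $\nu=3$, and its total error is then $O(r(K+L))$. The same appendix gives a Gaussian example with $L=p\log(1+prK)$ in which every estimator, sequential or not, has error at least $r\max(K,p)/4$. The total is therefore optimal up to the logarithm.

### 4.3 New observations and matrix completion

For an arbitrary covariate distribution, a new observation may point in a direction about which nothing has been learned. We therefore allow the predictor to abstain.

**Corollary 2** *In the setting of Theorem 1, let $\psi(t)=t$. Suppose that, given the earlier tasks, the $N$ rows of $X^k$ are i.i.d. from an arbitrary distribution $\mu_k$, independently of $w^k$ and of regularity. Hold out the last row $x$, and let $\tilde w^k$ be the fit to the other rows with penalty $P_k$. Abstain if $(D_k)_{NN}>1/2$. Then, on average over $k$,*

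$$\Pr(\text{abstain})\le\frac{2\bar R}N,\qquad \mathbb E\Big[\big(x^\top(\tilde w^k-w^k)\big)^2\,\mathbf 1\{\text{regular, no abstention}\}\Big]\le\frac{4\bar R}N .$$

When each $\mu_k$ is supported on the coordinate vectors, this is the problem of completing the $K\times p$ matrix with rows $w^k$. Let $\sigma^2>0$ bound the noise variance, and divide the responses by $\sigma$. Then a total of

$$KN\ge\frac{170R}{\epsilon}\Big(K+p\log\big(3+aKN/\sigma^2\big)\Big)$$

observed entries gives an abstention rate of at most $\epsilon$. The error on regular rows, in the sense of the corollary, is at most $2\epsilon\sigma^2$. For noiseless data $\sigma$ may be chosen freely, so the cost of accuracy is logarithmic.

Hazan et al. (2023) study completion with abstention under arbitrary sampling, at a cost polynomial in the inverse accuracy. Kelner et al. (2023) reach high accuracy on most of the matrix without incoherence, but under uniform sampling. Both allow a worst-case matrix. Corollary 2 combines high accuracy with arbitrary sampling within rows, and it requires one of the two factors to be random.

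## 5 Subspace selection by random projections

The estimates $\hat w^k$ need not lie in a common subspace. Obozinski et al. obtain a subspace by selecting among uniformly random directions, and they leave open how many directions are needed. If the directions are instead drawn from a Gaussian with the learned covariance, very few suffice and no selection step is required.

**Corollary 3** *In the setting of Theorem 1, suppose that the tasks are i.i.d. Choose $k$ uniformly from $\{1,\dots,K\}$. Let $\Phi$ have $m=\lceil4\bar R/\epsilon\rceil+1$ independent $N(0,\Sigma_k)$ columns. For a new task $(X,w)$ there is an event $\mathcal G$ of probability at least $1-\epsilon$ such that*

$$\mathbb E\Big[\min_{v\in\mathbb R^m}\|X(\Phi v-w)\|^2\,\mathbf 1\{\mathcal G,\text{ regular}\}\Big]\le2\bar R .$$

For fixed $c$, $K\ge L$ and $R=O(r)$, the subspace has dimension $O(r/\epsilon)$. Its approximation error is $O(r)$ in units of the noise variance. Corollaries 2 and 3 are proved in Appendix C.

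## 6 Separable classification

Theorem 1 deteriorates as the log-odds grow. For separable tasks, a variant of (2) gives a mistake bound that needs a margin but no randomness. The tasks arrive one after another. Within a task the points arrive one at a time, and each label $y\in\{\pm1\}$ is revealed after a prediction is made.

**Algorithm 2** Perceptron with a shared metric

> Set $P=I$ and $n=\lceil6/\gamma^2\rceil$, and write $\Sigma=P^{-1}$. Start a run with $u=0$ at the beginning of each task.
>
> 1. Predict the sign of $u^\top\Sigma x$. If $y\,u^\top\Sigma x\le0$, count a mistake and add $yx$ to $u$.
> 2. When a run reaches $n$ mistakes, let $z$ be the misclassified point of the run with the largest $z^\top\Sigma z$. Set
> $$P\leftarrow P+\frac{3zz^\top}{z^\top\Sigma z}-\frac{uu^\top}{2u^\top\Sigma u},$$
> and start a new run with $u=0$.

**Theorem 3** *Suppose that there are a matrix $U$ with $\|U\|_F=1$, unit vectors $g^k$ and scales $\rho_k>0$, all unknown, such that every labeled point of task $k$ satisfies*

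$$y\,g^{k\top}U^\top x\ge\gamma\rho_k,\qquad\|U^\top x\|\le\rho_k,\qquad\|x\|\le B\rho_k .$$

*Then Algorithm 2 makes at most $\lceil6/\gamma^2\rceil\big(K+2p\log_2(6B^2/\gamma^2)\big)$ mistakes.*

The classical perceptron bound is $K/\gamma^2$ if $U$ is known and $KB^2/\gamma^2$ if it is not. The multitask perceptrons of Cavallanti et al. (2010) also have bounds that are polynomial in the norms of the covariates. In Theorem 3 the size $B$ of the irrelevant covariates enters only logarithmically. The idea of changing the metric when a perceptron stalls comes from Dunagan and Vempala (2008). The proof is in Appendix D.

## 7 Discussion

When the coefficients vary independently of the designs, joint subspace selection is tractable at nearly the optimal rate for every sequence of designs. One pass and one $p\times p$ matrix suffice.

The results have limits. Theorems 1 and 2 do not cover coefficients chosen as a worst-case function of their designs. The algorithms take as input bounds on $R$ or $r$, on $\operatorname{tr}C$ and on the noise, or else the margin. For a coordinate subspace our bounds still contain $p$, where one would want $\log p$. We have not optimized the constants, and we report no experiments.

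Two questions seem natural. The first is whether the logarithm of the signal-to-noise ratio can be removed in polynomial time. The second is whether Theorem 3 survives when the margin is measured against $\|U^\top x\|$ separately at each point.

## Appendix A: Proofs of Theorem 1 and Corollary 1

We fix a task and drop its index. Define

$$J=\|X(\hat w-w)\|^2+\hat w^\top P\hat w,\qquad j=\mathbb E_*J .$$

Note that $s=\hat w^\top P\hat w=u^\top\hat w\le J$. Monotonicity of $\psi$ gives $s\le(y-\psi(0))^\top X\hat w$, which shows that $j$ is finite.

Let $H=X^\top X+P$, so that $XH^{-1}X^\top=D$. The quadratic $v\mapsto\|X(v-w)\|^2+v^\top Pv$ has minimum value $w^\top Qw$, attained at a point $\bar w$ that depends only on $w$, $X$ and $P$. Hence

$$J=w^\top Qw+(\hat w-\bar w)^\top H(\hat w-\bar w). \tag{5}$$

**Lemma 2** *We have $\mathbb E_*[u^\top Cu/s]\ge(c^2j/2-d)/R$.*

*Proof* We may assume $j>0$. Put $\Delta=X(\hat w-w)$. Since $u=X^\top(\xi+\psi(Xw)-\psi(X\hat w))$,

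$$u^\top w=s-u^\top(\hat w-w)=s+(\psi(X\hat w)-\psi(Xw))^\top\Delta-\xi^\top\Delta\ge cJ-\xi^\top\Delta .$$

By the Cauchy–Schwarz inequality and (5),

$$\xi^\top\Delta=\xi^\top X(\bar w-w)+\xi^\top X(\hat w-\bar w)\le\xi^\top X(\bar w-w)+\sqrt{\xi^\top D\xi}\,\sqrt J .$$

By (c), the first term on the right has mean zero and $\mathbb E_*[\xi^\top D\xi]\le d$. Therefore $\mathbb E_*[u^\top w]\ge cj-\sqrt{dj}$.

On the other hand, (a) gives $|u^\top w|\le\sqrt{R\,u^\top Cu/s}\,\sqrt s$, so

$$(\mathbb E_*[u^\top w])^2\le R\,j\;\mathbb E_*[u^\top Cu/s].$$

Combining the two bounds, $R\,\mathbb E_*[u^\top Cu/s]\ge(c\sqrt j-\sqrt d)_+^2\ge c^2j/2-d$. □

*Proof of Theorem 1* The ratio $u^\top Cu/s$ is nonnegative on irregular tasks as well, and regularity has conditional probability at least $1/2$. Lemma 2 thus gives

$$\mathbb E\Big[\frac{u^\top Cu}{2s}\,\Big|\,\mathcal F_k\Big]\ge\frac{c^2j-2d}{8R}=2\eta j-\frac{4\eta d}{c^2}.$$

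By (b), (5) and $Q\preceq X^\top X$,

$$\operatorname{tr}(QC)\le\mathbb E_*[w^\top Qw]+\delta\operatorname{tr}Q\le j+1 .$$

Substituting both bounds in (2),

$$\mathbb E[\operatorname{tr}(P_{k+1}C)\mid\mathcal F_k]\le\operatorname{tr}(P_kC)+\eta\,(1-j_k+4d_k/c^2).$$

All terms are integrable, because $P_{k+1}\preceq(1+\eta)P_k$ and $d_k\le p$. We sum over $k$ and use $\operatorname{tr}(P_1C)\le1$ and $\operatorname{tr}(P_{K+1}C)\ge0$:

$$\sum_k\mathbb Ej_k\le\frac1\eta+K+\frac4{c^2}\sum_k\mathbb Ed_k .$$

Since $1+1/\eta\le17R/c^2$, inequality (4) yields

$$\sum_k\mathbb E(j_k+d_k)\le\frac{17RK}{c^2}+\frac{85R}{c^4}(K\log2+L)\le K\bar R . \tag{6}$$

The squared error of a regular task is at most $J$, which proves the theorem. □

*Proof of Corollary 1* We use the outlier removal argument of Dunagan and Vempala (2004). Work inside the subspace, and put $\delta=1/B$. Let $S_0$ be the whole subspace, and define

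$$C_i=\mathbb E[ww^\top\mathbf 1\{w\in S_i\}]+\delta I_r,\qquad S_{i+1}=\{w\in S_i:\ w^\top C_i^{-1}w\le R\}.$$

By concavity,

$$\log\det C_{i+1}-\log\det C_i\le\operatorname{tr}\big(C_i^{-1}(C_{i+1}-C_i)\big)\le-R\Pr(S_i\setminus S_{i+1}).$$

The total decrease is at most $r\log(1+B^2)=\epsilon R$. Hence $S=\bigcap_iS_i$ has probability at least $1-\epsilon$.

Call a task regular when $w\in S$, and let $C=\lim_iC_i$, extended by zero outside the subspace. On $S$ we have $w^\top C_i^{-1}w\le R$ for every $i$, and the limit gives (a). Condition (b) follows from $\mathbb E_*[ww^\top]\succeq\mathbb E[ww^\top\mathbf 1\{w\in S\}]\succeq C-\delta I$. Condition (c) is preserved because regularity depends only on $w$. Finally, $\operatorname{tr}C\le B+r$. □

## Appendix B: Proof of Theorem 2

We fix a task, drop its index and condition on $\mathcal F_k$. Put

$$A=M^{-1/2}XCX^\top M^{-1/2},\qquad Z=A-D,\qquad b=\operatorname{tr}A=\operatorname{tr}(QC),\qquad e=\|Z\|_F^2 .$$

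In the linear model $u=X^\top M^{-1}y$. The vector $\tilde y=M^{-1/2}y$ has second moment $I-D+A=I+Z$, and we have $u^\top Cu=\tilde y^\top A\tilde y$ and $s=\tilde y^\top D\tilde y$. Therefore

$$\alpha:=\mathbb E[u^\top Cu]=b+\operatorname{tr}(AZ),\qquad\bar s:=\mathbb Es=d+\operatorname{tr}(DZ).$$

Using $0\preceq D\preceq I$, we obtain

$$b-\alpha-d+\bar s=-e,\qquad\alpha\ge\|A\|_F^2,\qquad\bar s\le b+d . \tag{7}$$

**Lemma 3** *The excess risk $\mathcal E=\mathbb E\|X(\hat w-w)\|^2-r_k$ satisfies $0\le\mathcal E\le\min(e,b+d)$. Moreover*

$$b\le r+\sqrt r\,\|A\|_F,\qquad\alpha\le\tfrac92r+\tfrac52e,\qquad\operatorname{tr}D^2\le8(e+r).$$

*Proof* Since $X(\hat w-w)=-M^{-1}Xw+D\xi$, the risk is at most $b+d$. Let $M_*=I+XCX^\top$. The error of the best linear predictor $(I-M_*^{-1})y$ is orthogonal to all linear functions of $y$, so

$$\mathcal E=\|(M^{-1}-M_*^{-1})M_*^{1/2}\|_F^2\le\|M_*^{1/2}M^{-1}M_*^{1/2}-I\|_F^2=e .$$

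The inequality uses $M_*\succeq I$. The last equality holds because $M_*^{1/2}M^{-1}M_*^{1/2}$ and $I+Z$ have the same eigenvalues.

Since $M\succeq I$, the eigenvalues $a_i$ of $A$ are at most those of $XCX^\top$. Hence $\sum_ia_i/(1+a_i)\le r$, and

$$b=\sum_i\frac{a_i}{1+a_i}+\sum_ia_i\,\frac{a_i}{1+a_i}\le r+\sqrt r\,\|A\|_F .$$

It follows that $\|A\|_F^2=\operatorname{tr}(AZ)+\operatorname{tr}(AD)\le\|A\|_F(\sqrt e+\sqrt r)+r$, and so $\|A\|_F\le\sqrt e+2\sqrt r$. This gives $\alpha\le b+\|A\|_F\sqrt e\le3r+3\sqrt{re}+e$ and $\|D\|_F\le2\sqrt e+2\sqrt r$, which imply the last two bounds. □

Define the potential $V_k=\operatorname{tr}(P_kC)-\log\det P_k$, and let $\theta=1/(21\nu)$.

**Lemma 4** *The drift $G=\mathbb E[V_{k+1}-V_k]/\eta$ satisfies $G\le-\theta\mathcal E/2+45\nu^2r^2\eta$.*

*Proof* Put $t=\eta\bar s$. Write $u^\top Cu$ and $s$ as sums of squares of linear forms in $y$. The fourth moment condition and the Cauchy–Schwarz inequality give $\mathbb E[s\,u^\top Cu]\le\nu\alpha\bar s$. A second use of Cauchy–Schwarz gives

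$$\mathbb E\frac{u^\top Cu}{1+2\eta s}\ge\frac\alpha{1+2\nu t}.$$

In (3) we use $\log\det(I+\eta D)\ge\eta d-\frac12\eta^2\operatorname{tr}D^2$. The subtracted logarithm is at most $\eta s/(1+\eta s)$, whose mean is at most $t/(1+t)$ by concavity. Therefore

$$G\le b-\frac\alpha{1+2\nu t}-d+\frac{\bar s}{1+t}+\frac\eta2\operatorname{tr}D^2 . \tag{8}$$

*Case 1: $t\le1/(20\nu)$.* We have $1/(1+2\nu t)\ge1-2\nu t$ and $\bar s/(1+t)\le\bar s-t^2/(2\eta)$. By (7) and Lemma 3,

$$G\le-e+5\nu te+\Big(9\nu tr-\frac{t^2}{2\eta}\Big)+4\eta(e+r)\le-\frac e2+45\nu^2r^2\eta ,$$

because the term in large parentheses is at most $\frac{81}2\nu^2r^2\eta$. The claim follows from $\mathcal E\le e$.

*Case 2: $t>1/(20\nu)$.* Put $z=b+d$. Then $z\ge\bar s>1500\nu r$ and $1/(1+t)\le1-\theta$. Since $\operatorname{tr}D^2\le z$ and $\eta/2\le\theta/4$, inequality (8) gives

$$G\le2b-\tfrac34\theta z-\frac\alpha{1+2\nu t}.$$

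If $b\le\theta z/8$, then $G\le-\theta z/2$. Otherwise $b>2r$, so $\alpha\ge\|A\|_F^2\ge b^2/(4r)$ by Lemma 3. In that case we also have $1+2\nu t\le22\nu\eta z\le3696\,\nu^2\eta b$. Hence

$$\frac\alpha{1+2\nu t}\ge\frac b{14784\,\nu^2\eta r}\ge2b,$$

and again $G\le-\theta z/2$. The claim follows from $\mathcal E\le z$. □

By (3) and $\operatorname{tr}(P_1C)\le1$, we have $V_1-V_{K+1}\le1+\Lambda$. Summing Lemma 4 over $k$ and taking expectations proves Theorem 2. □

*A lower bound.* Let $r\le\min(p,K)$, $X^k=I_p$ and $w^k=Ug^k$. The entries of $U$, of the $g^k$ and of the noise are independent standard Gaussians. Let $\ell_i$ be the eigenvalues of $U^\top U$. An estimator that is told $U$ has total risk at least

$$K\,\mathbb E\sum_i\frac{\ell_i}{1+\ell_i}\ge K\,\frac{(\mathbb E\sum_i\ell_i)^2}{\mathbb E\sum_i\ell_i(1+\ell_i)}=\frac{Kpr}{p+r+2}\ge\frac{Kr}4 .$$

By symmetry, an estimator that is told all the $g^k$ has risk at least $pr/4$. Theorem 2 holds on average over $U$ with $a=pr$, because the averaged proof only needs $\mathbb E\operatorname{tr}(P_1C)\le1$.

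## Appendix C: New observations and random projections

*Proof of Corollary 2* Put $f=Xw$ and $h=D_{NN}$. The leave-one-out identity for ridge regression is $x^\top\tilde w=\sum_{i<N}D_{Ni}y_i/(1-h)$. It gives

$$x^\top(\tilde w-w)=\frac{-(M^{-1}f)_N+\sum_{i<N}D_{Ni}\xi_i}{1-h}.$$

On a regular task with $h\le1/2$, the mean square over the noise is at most $4[(M^{-1}f)_N^2+(D^2)_{NN}]$. The rows are exchangeable, $\|M^{-1}f\|^2\le w^\top Qw$, and $\operatorname{tr}D^2\le d$. By (5), the error in the statement is therefore at most $4\,\mathbb E(j_k+d_k)/N$. Likewise $\Pr(h>1/2)\le2\,\mathbb Ed_k/N$. Averaging over $k$ and applying (6) proves both claims. □

The next lemma is a form of the Gaussian range-finding argument of Halko et al. (2011).

**Lemma 5** *Let $M=I+X\Sigma X^\top$ and $d=\operatorname{tr}(I-M^{-1})$. Let $\Phi$ have $m\ge4d+1$ independent $N(0,\Sigma)$ columns, and let $\Pi$ be the projection onto the orthogonal complement of the range of $X\Phi$. Then $\mathbb E\Pi\preceq2M^{-1}$.*

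*Proof* Work in an eigenbasis of $X\Sigma X^\top$, with eigenvalues $\ell_i$. The rows of $X\Phi$ are $\sqrt{\ell_i}\,g_i^\top$, where the $g_i\in\mathbb R^m$ are independent standard Gaussians. Changing the sign of a row shows that $\mathbb E\Pi$ is diagonal.

Call a row large if $\ell_i>1$. There are $q\le2d$ large rows, and the other $\ell_i$ sum to at most $2d$. If row $i$ is not large, then $\Pi_{ii}\le1\le2/(1+\ell_i)$.

If row $i$ is large, let $v$ be the component of $g_i$ orthogonal to the other large rows. Then $\|v\|^2$ is $\chi^2$ with $m-q+1$ degrees of freedom. The vector $X\Phi v/(\sqrt{\ell_i}\,\|v\|^2)$ agrees with the $i$th basis vector on all large rows. Its expected squared norm on the other rows is at most

$$\frac{2d}{\ell_i\,(m-q-1)}\le\frac1{\ell_i}\le\frac2{1+\ell_i}.$$

This bounds $\mathbb E\Pi_{ii}$, since $\Pi_{ii}$ is the squared distance from that basis vector to the range of $X\Phi$. □

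*Proof of Corollary 3* The matrix $\Sigma_k$ is independent of task $k$, so (6) applies equally to the new task. Let $\mathcal G=\{d\le\bar R/\epsilon\}$, which has probability at least $1-\epsilon$ by Markov's inequality. On $\mathcal G$, Lemma 5 bounds the mean of $\|\Pi Xw\|^2$ over $\Phi$ by $2w^\top Qw$. The claim follows from (5) and (6). □

## Appendix D: Proof of Theorem 3

Let $C=UU^\top$. Consider an update during task $k$, and put $q=z^\top\Sigma z$. Each mistake raises $u^\top\Sigma u$ by at most $q$, and raises $g^{k\top}U^\top u$ by at least $\gamma\rho_k$. Hence

$$\frac{u^\top Cu}{2u^\top\Sigma u}\ge\frac{n\gamma^2\rho_k^2}{2q}\ge\frac{3z^\top Cz}{q}.$$

Thus $\operatorname{tr}(PC)$ never exceeds its initial value $1$. As in Lemma 1, $P$ stays positive definite, and each update multiplies $\det P$ by at least $4\cdot\frac12=2$.

From $\operatorname{tr}(PC)\le1$ we get $C\preceq\Sigma$, and so $q\ge z^\top Cz\ge\gamma^2\rho_k^2$. Each update therefore raises $\operatorname{tr}P$ by at most $\beta=3B^2/\gamma^2$. The hypotheses force $B\ge\gamma$, so $\beta\ge1$. After $pt$ updates,

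$$2^t\le(\det P)^{1/p}\le\frac{\operatorname{tr}P}p\le1+\beta t\le2\beta\,2^{t/2}.$$

The number of updates is thus at most $2p\log_2(2\beta)$. Every run has at most $n$ mistakes, and it ends either with an update or with the end of a task. The bound follows. □

## References

Argyriou, A., Evgeniou, T., Pontil, M.: Convex multi-task feature learning. Mach. Learn. **73** (2008)

Balasubramanian, K., Yu, K., Zhang, T.: High-dimensional joint sparsity random effects model for multi-task learning. arXiv:1309.6814 (2013)

Boursier, E., Konobeev, M., Flammarion, N.: Trace norm regularization for multi-task learning with scarce data. In: COLT (2022)

Bunea, F., She, Y., Wegkamp, M.: Optimal selection of reduced rank estimators of high-dimensional matrices. Ann. Stat. **39** (2011)

Byrd, R., Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. **26** (1989)

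Cavallanti, G., Cesa-Bianchi, N., Gentile, C.: Linear algorithms for online multitask classification. J. Mach. Learn. Res. **11** (2010)

Cesa-Bianchi, N., Conconi, A., Gentile, C.: A second-order perceptron algorithm. SIAM J. Comput. **34** (2005)

Chandrasekaran, G., Meka, R., Stavropoulos, K.: Sparse linear regression is easy on random supports. arXiv:2511.06211 (2025)

Davis, J., Kulis, B., Jain, P., Sra, S., Dhillon, I.: Information-theoretic metric learning. In: ICML (2007)

Denevi, G., Ciliberto, C., Stamos, D., Pontil, M.: Incremental learning-to-learn with statistical guarantees. In: UAI (2018)

Du, S., Hu, W., Kakade, S., Lee, J., Lei, Q.: Few-shot learning via learning the representation, provably. In: ICLR (2021)

Dunagan, J., Vempala, S.: Optimal outlier removal in high-dimensional spaces. J. Comput. Syst. Sci. **68** (2004)

Dunagan, J., Vempala, S.: A simple polynomial-time rescaling algorithm for solving linear programs. Math. Program. **114** (2008)

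Gillis, N., Glineur, F.: Low-rank matrix approximation with weights or missing data is NP-hard. SIAM J. Matrix Anal. Appl. **32** (2011)

Halko, N., Martinsson, P.-G., Tropp, J.: Finding structure with randomness. SIAM Rev. **53** (2011)

Hazan, E., Kalai, A., Kanade, V., Mohri, C., Sun, Y.: Partial matrix completion. In: NeurIPS (2023)

Kelner, J., Li, J., Liu, A., Sidford, A., Tian, K.: Matrix completion in almost-verification time. In: FOCS (2023)

Obozinski, G., Taskar, B., Jordan, M.I.: Joint covariate selection and joint subspace selection for multiple classification problems. Stat. Comput. **20** (2010)

Pontil, M., Maurer, A.: Excess risk bounds for multitask learning with trace norm regularization. In: COLT (2013)

Rohde, A., Tsybakov, A.: Estimation of high-dimensional low-rank matrices. Ann. Stat. **39** (2011)

Tripuraneni, N., Jin, C., Jordan, M.I.: Provable meta-learning of linear representations. In: ICML (2021)

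Tyler, D.: A distribution-free M-estimator of multivariate scatter. Ann. Stat. **15** (1987)

Zhang, T., Toso, L., Anderson, J., Matni, N.: Sample-efficient linear representation learning from non-IID non-isotropic data. In: ICLR (2024)
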